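# Complexity Analysis of a Reweighted Interior-point Algorithm for CQP with a Sparse Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic large-update interior-point algorithm for convex quadratic programs with $n$ nonnegative variables, started at the central point $x=s=e$. For any $k$, it solves $O\left(n^{1/3}k^{2/3}\log^2 n\log\frac n\varepsilon\right)$ Newton systems. It returns a strictly feasible point that is, up to $\varepsilon$, at least as good as every feasible point with at most $k$ nonzero entries. When some optimal solution has $k=o(n^{1/4}/\log^3 n)$ nonzero entries, this improves both the $O\left(\sqrt n\log n\log\frac n\varepsilon\right)$ bound of kernel-function methods and the $O\left(\sqrt n\log\frac n\varepsilon\right)$ bound of short-step methods for finding an $\varepsilon$-optimal primal point. The rank of the Hessian, the number of equations and the conditioning are unrestricted. A symmetric statement holds for the dual problem. With a matrix norm added inside the logarithm, we also obtain a primal-dual pair with gap $\varepsilon$ in two cases: problems with a sparse solution and few equations, and strictly convex problems with few active constraints. If neither the primal solution nor the dual slack is sparse, the factor $\sqrt n$ is not improved.

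**Keywords** Convex quadratic programming, interior-point methods, kernel function, sparse solution, iteration bound.

**AMS 2010 subject classifications** 90C20, 90C51

## 1. Introduction

Polynomial interior-point methods (*IPMs*) began with *Karmarkar* [1] in 1984. Five years later, *Monteiro and Adler* [2] showed that a short-step method solves a convex quadratic program (*CQP*) with $O(\sqrt n\log\frac n\varepsilon)$ Newton systems. Large-update methods had weaker guarantees. The self-regular functions of *Peng et al* [3] and the kernel functions of *Bai et al* [4] brought their bound down to $O(\sqrt n\log n\log\frac n\varepsilon)$. In [5, Theorem 3 and Table 1], *Chalekh and Djeffal* state this order for *CQP*, using a hyperbolic-logarithmic kernel and the starting point $x=s=e$.

Several works go further. In [6], *Ai and Zhang* reach $O(\sqrt n\log\frac n\varepsilon)$ with large updates for monotone complementarity problems, which include *CQP*. In [7], *Touil and Fathi-Hafshejani* propose a kernel aimed at closing the same gap in linear programming. Polynomial savings over $\sqrt n$ are known when the matrices have structure. *Lee and Sidford* [8] replace $n$ by the rank of a linear program, up to logarithms. *Mądry* [9] treats unit-capacity flows, and *Vladu* [10] treats quadratic problems given by M-matrices. Recently, *Jiang et al* [11] solved linear programs with $O(\log\frac n\varepsilon)$ matrix inversions, each followed by many coordinate steps. An explicit inverse corresponds to $n$ right-hand sides. We count, as [5] does, Newton systems with one right-hand side, and we do not claim a better running time than [11] for dense data.

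Our aim is to go below $\sqrt n$ for arbitrary matrices, using only the sparsity of a solution. Sparse solutions are typical of nonnegative least squares, hard-margin support vector machines and portfolio selection, where the Hessian may have full rank. We prove that if some optimal solution has at most $k$ nonzero entries, then

$$O\left(n^{1/3}k^{2/3}\log^2 n\,\log\frac n\varepsilon\right)\tag{1}$$

Newton systems, from the starting point of [5], give a strictly feasible $\varepsilon$-optimal primal point. For polylogarithmic $k$, the exponent of $n$ falls from $1/2$ to $1/3$. We know of no earlier bound of this kind. The algorithm differs from that of [5]: it keeps only one of $x$ and $s$ positive, and it changes the weights of the barrier.

Two ingredients are borrowed. The procedure in Figure 1 and its analysis adapt the $\ell_\infty$ regression method of *Ene and Vladu* [12], which refines the width reduction of *Christiano et al* [13]. The idea of doubling the weights of a light set that must meet an unknown small set is due to *Clarkson* [14]. Barrier weights also change in [8, 9]. Clarkson finds the light set by random sampling, which needs a small dimension. The new step here is to read it off a failed search for a long step (Lemmas 3 and 4), for which one sparse point suffices.

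Section 2 describes the problem and the algorithm. Section 3 studies the weighted kernel function, derives the complexity bounds and ends with open questions.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean or spectral norm. Products, quotients and inequalities of vectors are componentwise, and $X=\operatorname{diag}(x)$, $R=\operatorname{diag}(r)$. For an index set $V$, put $w(V)=\sum_{i\in V}w_i$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Throughout, $n\ge2$, $0<\varepsilon\le1$, and arithmetic is exact.

## 2. Preliminaries

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite and let $A\in\mathbb R^{m\times n}$. The primal and dual problems are

$$\min\left\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\right\},\tag{P}$$

$$\max\left\{b^Ty-\tfrac12x^TQx:\ A^Ty+s-Qx=c,\ s\ge0\right\}.\tag{D}$$

We keep the setting of [5].

**Assumption 1.** The point $x=s=e$ is feasible: $Ae=b$ and $A^Ty_0+e-Qe=c$ for some $y_0$.

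**Assumption 2.** The rows of $A$ are linearly independent. The case $m=0$ is allowed.

By Assumption 1, every $x$ with $Ax=b$ satisfies

$$f(x)=f(e)+e^T(x-e)+\tfrac12(x-e)^TQ(x-e).$$

Hence every feasible $x$ satisfies

$$0\le e^Tx\le n+f(x)-f(e).\tag{2}$$

In particular, (P) attains its optimal value $f^*$. Each optimal $x^*$ extends to a *KKT point* $(x^*,y^*,s^*)$, which is feasible for both problems and satisfies $x^*s^*=0$.

Define the subspace

$$\mathcal L=\{(\Delta x,\Delta s):\ A\Delta x=0,\ A^T\Delta y+\Delta s-Q\Delta x=0\text{ for some }\Delta y\}.$$

A *Newton system* is a system

$$(\Delta x,\Delta s)\in\mathcal L,\qquad D\Delta x+\Delta s=h,\tag{3}$$

where $D$ is a positive diagonal matrix and $h\in\mathbb R^n$. It has a unique solution. Each inner iteration of [5] solves one such system.

We use the classical kernel function $\psi(t)=t-1-\log t$. For $\mu>0$, weights $w\ge e$ and a reference vector $u>0$, set

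$$\Phi_w(x)=\frac{f(x)}\mu+\sum_{i=1}^n w_i\,\psi\!\left(\frac{x_i}{u_i}\right).$$

At a strictly feasible $x$, put

$$g=\frac{x\nabla f(x)}\mu+w\left(\frac xu-e\right),\qquad H=\frac{XQX}\mu,\qquad \mathcal X=\ker(AX).$$

For $r>0$, the scaled direction $d=d(r)$ is defined by

$$d\in\mathcal X,\qquad g+(H+R)d\perp\mathcal X.\tag{4}$$

It equals $\Delta x/x$, where $\Delta x$ solves (3) with $D=\mu\operatorname{diag}(r/x^2)$ and $h=-\mu g/x$. Its *energy* is

$$E=-g^Td=d^T(H+R)d.$$

Given an integer $1\le k\le n$ and an update parameter $0<\theta<1$, let

$$N=\lfloor k\log_2n\rfloor+1,\qquad B=\frac n{18N},\qquad \rho=4+\lceil B^{1/3}\rceil,$$

$$M=10nN,\qquad T=\left\lceil1000N\left(\frac4{1-\theta}+\log M\right)\right\rceil.$$

Note that $N\ge2$, $B\le n/36$, $B\le\rho^3$ and $1+2B\le\rho^4$.

```
INPUT: x, μ, u, w.
BEGIN
  r = w; the list of stored vectors is empty.
  REPEAT
    compute d = d(r) and its energy E from (4);
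    IF E ≤ B THEN RETURN the set V = { i : r_i d_i > w_i/2 and x_i ≤ u_i };
    z = (B/E) d;
    IF ‖z‖_∞ ≤ ρ THEN store z;
    r_i = r_i z_i²  for every i with |z_i| ≥ 2;
  UNTIL ρ vectors are stored.
  RETURN the direction v = mean of the stored vectors.
END.
```
Figure 1. THE PROCEDURE SEARCH.

```
INPUT: a sparsity parameter k; an accuracy ε; an update parameter θ.
ITERATION:
BEGIN
  x = e; μ = 1.
  WHILE 10nμ > ε DO
    μ = (1 − θ)μ; x⁰ = x; u = M x⁰; w = e; j = 0; t = 0.
    WHILE j < N DO
      call SEARCH(x, μ, u, w);
      IF it returns a direction v THEN                       (move)
        x = x + xv/8; t = t + 1;
        IF t = T THEN leave both loops;
      ELSE, with the returned set V,                         (weight update)
        j = j + 1; xʲ = x;
        x = (1 − 1/N) x + x⁰/N;
        w_i = 2 w_i  for every i in V.
    END.
    x = mean of those xʲ, 1 ≤ j ≤ N, whose objective value
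        exceeds the least of these N values by at most 5nμ.
  END.
  OUTPUT the iterate with the least objective value.
END.
```
Figure 2. REWEIGHTED INTERIOR-POINT ALGORITHM FOR *CQP*.

An *iterate* is any value taken by the variable $x$ in Figure 2. Each call of SEARCH either decreases $\Phi_w$ by a fixed fraction of $B$, or finds a set $V$ of small total weight. We will show that $V$ meets the support of a sparse solution unless the current point is already good enough for the present $\mu$. The weights on that support cannot be doubled often, so one of $x^1,\dots,x^N$ must be good. The final averaging removes the need to know which one.

The algorithm needs the data only through (3). Indeed, all its updates are affine, so with each iterate we can carry a vector $s$, of unrestricted sign, such that $(x-e,s-e)\in\mathcal L$. Replacing $\nabla f(x)$ by $s$ changes $g$ by a vector orthogonal to $\mathcal X$, which affects nothing. Moreover,

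$$f(x)=f(e)+\tfrac12(x-e)^T(s+e).\tag{5}$$

Thus the remaining work averages $O(n)$ operations per Newton system.

## 3. The weighted kernel function and its properties

The function $\psi$ is convex and nonnegative, and

$$\psi(t)\le\log\frac1t,\qquad 0<t\le1.\tag{6}$$

**Lemma 1**
If $\|p\|_\infty\le\frac12$, then

$$\Phi_w(x+xp)\le\Phi_w(x)+g^Tp+p^THp+\sum_iw_ip_i^2.$$

*Proof*
Direct expansion gives

$$\Phi_w(x+xp)-\Phi_w(x)=g^Tp+\tfrac12p^THp+\sum_iw_i\bigl(p_i-\log(1+p_i)\bigr).$$

The function $t^2-t+\log(1+t)$ vanishes at $0$ and has derivative $t(1+2t)/(1+t)$. It is therefore nonnegative for $t\ge-\frac12$. □

The next lemma shows that SEARCH increases $r$ only a little in total.

**Lemma 2**
Throughout SEARCH, $r\ge w$ and $e^T(r-w)\le2B$.

*Proof*
The first claim is clear, and so is the second if the first pass returns a set. Otherwise $g$ is not orthogonal to $\mathcal X$, and we may define

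$$\mathcal E(r)=\min\{p^T(H+R)p:\ p\in\mathcal X,\ g^Tp=-B\}.$$

Consider a pass with $E>B$, and let $r'$ be the updated vector. We have $z\in\mathcal X$ and $g^Tz=-B$. By (4), $(p-z)^T(H+R)z=0$ for every $p$ admissible in the minimum. Hence

$$p^T(H+R)p=z^T(H+R)z+(p-z)^T(H+R)(p-z),$$

and so

$$\mathcal E(r)=z^T(H+R)z=\frac{B^2}E<B.\tag{7}$$

For every admissible $p$ it follows that

$$\begin{aligned}
p^T(H+R')p&\ge\mathcal E(r)+\sum_i\left[r_i(p_i-z_i)^2+(r_i'-r_i)p_i^2\right]\\
&\ge\mathcal E(r)+\sum_i\frac{r_iz_i^2}{r_i'}(r_i'-r_i)\\
&=\mathcal E(r)+e^T(r'-r).
\end{aligned}$$

The second line minimizes each bracket over $p_i$. The third holds because $r_i'$ equals $r_i$ or $r_iz_i^2$.

By induction, $e^T(r-w)\le\mathcal E(r)$ at all times. Before any update, (7) therefore gives $e^T(r-w)<B$. The update itself adds at most $\sum_i r_iz_i^2<B$. □

**Lemma 3**
SEARCH solves at most $4\rho$ Newton systems. Moreover:

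(a) If it returns a direction $v$, then $x+xv/8$ is strictly feasible and $\Phi_w(x+xv/8)\le\Phi_w(x)-\frac7{64}B$.

(b) If it returns a set $V$, then $w(V)\le18B=n/N$.

*Proof*
A pass with $\|z\|_\infty>\rho$ increases $e^Tr$ by at least $\rho^2-1$, because $r\ge e$. By Lemma 2 there are at most $2B/(\rho^2-1)\le3\rho$ such passes. There are at most $\rho$ other passes.

For (a), fix $i$ and consider the stored vectors with $|z_i|\ge2$. Each of them multiplied $r_i$ by $z_i^2$, while $r_i/w_i\le1+2B\le\rho^4$. Thus the sum of $\log|z_i|$ over these vectors is at most $2\log\rho$.

Since $\rho\ge4$, we have $t/\log t\le\rho/\log\rho$ on $[2,\rho]$. So the sum of $|z_i|$ over the same vectors is at most $2\rho$. The other stored vectors contribute at most $2\rho$. Hence $\|v\|_\infty\le4$.

Clearly $v\in\mathcal X$ and $g^Tv=-B$. From (7), $r\ge w$ and convexity,

$$v^THv+\sum_iw_iv_i^2\le B.$$

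Lemma 1 with $p=v/8$ gives a decrease of at least $B/8-B/64$.

For (b), the indices with $r_i\ge2w_i$ have total weight at most $e^T(r-w)\le2B$. Every other index of $V$ has $d_i>\frac14$. These indices have total weight at most $16\sum_ir_id_i^2\le16E\le16B$. □

An outer iteration contains at most $N$ weight updates. Lemma 3(b) therefore gives

$$e^Tw\le2n\quad\text{at all times}.\tag{8}$$

We now show that, compared with any point that vanishes on $V$ and lies below $u$, the current iterate behaves like a $\mu$-center.

**Lemma 4**
Suppose that a call of SEARCH at $x$ returns the set $V$. Let $\bar x$ be feasible for (P), with $\bar x\le u$ and $\bar x_i=0$ for all $i\in V$. Then

$$\frac{f(x)-f(\bar x)}\mu+\frac12\sum_iw_i\frac{\bar x_i}{x_i}\le5n.$$

*Proof*
Let $r$ and $d$ be the vectors of the last pass. Put

$$p=\frac{\bar x}x-e\in\mathcal X,\qquad\lambda=rd,\qquad\sigma=\sum_iw_i\frac{\bar x_i}{x_i}.$$

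By (4), $-g^Tp=d^THp+\lambda^Tp$. Expanding $f$ around $x$, we get

$$\frac{f(x)-f(\bar x)}\mu=\left(d^THp-\tfrac12p^THp\right)+\sum_iw_i\left(\frac{x_i}{u_i}-1\right)p_i+\lambda^Tp.\tag{9}$$

The first term is at most $\frac12d^THd\le B/2\le n/72$.

By $\bar x\le u$ and (8), the second term satisfies

$$\sum_iw_i\left(\frac{\bar x_i-x_i}{u_i}+1\right)-\sigma\le4n-\sigma.$$

For the third term we distinguish two cases. If $p_i\le0$, then $|p_i|\le1$, so $\lambda_ip_i\le|\lambda_i|$. If $p_i>0$, then $0<x_i<\bar x_i\le u_i$. In this case $i\notin V$, so $\lambda_i\le w_i/2$ and $\lambda_ip_i\le w_i\bar x_i/(2x_i)$. Thus

$$\lambda^Tp\le\|\lambda\|_1+\frac\sigma2.$$

The Cauchy–Schwarz inequality, Lemma 2 and (8) give

$$\|\lambda\|_1\le\sqrt{(e^Tr)(d^TRd)}\le\sqrt{(2n+2B)B}\le\frac n4.$$

Substituting these estimates in (9) proves the lemma. □

### 3.1. Complexity analysis

Fix a feasible $k$-sparse point $\bar x$, not necessarily optimal, and write $\bar f=f(\bar x)$. In Lemmas 5 and 6 we assume that

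$$f(x)>\bar f\quad\text{for every iterate }x.\tag{10}$$

We will show that between outer iterations

$$f(x)-\bar f\le10n\mu\qquad\text{and}\qquad\bar x\le Mx.\tag{11}$$

**Lemma 5**
Assume (10). If (11) holds before an outer iteration, then that iteration makes fewer than $T$ moves.

*Proof*
Let $\mu$ be the updated parameter, and put $\Psi_w=\Phi_w-\bar f/\mu$. This function is convex, and by (10) it is nonnegative at every iterate. By (6), (8) and (11), every weight vector of this outer iteration satisfies

$$\Psi_w(x^0)\le\Psi_0:=\frac{10n}{1-\theta}+2n\log M.$$

Consider a weight update. Replacing $x$ by $(1-1/N)x+x^0/N$ increases $\Psi_w$ by at most $\Psi_0/N$, by convexity and nonnegativity.

After this replacement, $1/(MN)\le x_i/u_i\le1$ for all $i\in V$. By (6) and Lemma 3(b), doubling the weights then adds at most

$$w(V)\log(MN)\le\frac{2n}N\log M.$$

So all the weight updates together add at most $\Psi_0+2n\log M$. Each move subtracts at least $7B/64$. After $t$ moves, therefore,

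$$\frac{7B}{64}\,t\le2\Psi_0+2n\log M=n\left(\frac{20}{1-\theta}+6\log M\right).$$

Since $n/B=18N$, this gives $t\le165N\left(\frac{20}{1-\theta}+6\log M\right)<T$. □

**Lemma 6**
Assume (10). Then (11) holds initially, every outer iteration runs to completion, and (11) holds after each of them.

*Proof*
Initially $x=e$ and $\mu=1$. From (2) and (10), $f(e)-\bar f\le n$ and $e^T\bar x\le n$. This gives (11).

Suppose that (11) holds before an outer iteration, so that $\bar x\le u$. By Lemma 5, all $N$ weight updates take place.

When an index belongs to a returned set for the $\nu$-th time, its weight is $2^{\nu-1}$. By Lemma 3(b), this is at most $n/N\le n/2$. Hence $\nu\le\log_2n$. It follows that at most $k\log_2n<N$ of the returned sets meet the support of $\bar x$.

Lemma 4 therefore applies at some recorded point $x^j$. Together with (10) and $w\ge e$, it gives

$$f(x^j)\le\bar f+5n\mu,\qquad\bar x\le10n\,x^j.$$

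Let $f_{\min}$ be the least of $f(x^1),\dots,f(x^N)$. Since $f_{\min}>\bar f$, the point $x^j$ is among those averaged. The mean $x$ thus satisfies $x\ge x^j/N\ge\bar x/M$. By convexity,

$$f(x)\le f_{\min}+5n\mu\le f(x^j)+5n\mu\le\bar f+10n\mu.\qquad\square$$

We can now bound the total number of Newton systems.

**Theorem 1**
Let Assumptions 1 and 2 hold, and let $1\le k\le n$. The algorithm of Figure 2 solves at most

$$4\rho\,(N+T)\left\lceil\frac1\theta\log\frac{10n}\varepsilon\right\rceil$$

Newton systems. For fixed $\theta$ this is $O\left(n^{1/3}k^{2/3}\log^2n\log\frac n\varepsilon\right)$. Its output $x$ is strictly feasible for (P) and satisfies

$$f(x)\le f(\bar x)+\varepsilon\quad\text{for every feasible $k$-sparse }\bar x.$$

In particular, if (P) has a $k$-sparse optimal solution, then $f(x)\le f^*+\varepsilon$.

*Proof*
There are at most $\lceil\theta^{-1}\log(10n/\varepsilon)\rceil$ outer iterations. Each calls SEARCH at most $N+T$ times, and each call solves at most $4\rho$ systems. For fixed $\theta$ we have $N+T=O(k\log^2n)$ and $\rho=O((n/k)^{1/3})$.

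All iterates are strictly feasible, by Lemma 3(a) and convexity. Now fix $\bar x$. If (10) fails, the output has value at most $f(\bar x)$. If (10) holds, Lemma 6 shows that the last iterate satisfies $f(x)-f(\bar x)\le10n\mu\le\varepsilon$. □

To treat the dual problem, we exchange the roles of $x$ and $s$. Let the columns of $Z$ be an orthonormal basis of $\ker A$. Put $G=Z^TQZ$ and $\widehat Q=ZG^+Z^T$, where $G^+$ is the pseudoinverse. Let the rows of $\widehat A$ be a basis of $\ker A\cap\ker Q$, and consider

$$\min\left\{\widehat f(s)=e^T(s-e)+\tfrac12(s-e)^T\widehat Q(s-e):\ \widehat As=\widehat Ae,\ s\ge0\right\}.\tag{12}$$

**Lemma 7**
Problem (12) satisfies Assumptions 1 and 2, and its subspace is $\mathcal L$ with the two components exchanged. If $(x-e,s-e)\in\mathcal L$ and $y$ is the corresponding multiplier, then

$$b^Ty-\tfrac12x^TQx=f(e)-n-\widehat f(s).$$

*Proof*
The assumptions hold because $\nabla\widehat f(e)=e$ and the rows of $\widehat A$ are independent.

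We have $(\Delta x,\Delta s)\in\mathcal L$ exactly when $\Delta x=Z\xi$ and $G\xi=Z^T\Delta s$ for some $\xi$. The last equation says that

$$Z^T\Delta s\perp\ker G\qquad\text{and}\qquad\xi\in G^+Z^T\Delta s+\ker G.$$

Since $Z\ker G=\ker A\cap\ker Q$, membership in $\mathcal L$ is equivalent to $\widehat A\Delta s=0$ and $\Delta x-\widehat Q\Delta s\in\operatorname{range}\widehat A^T$. This proves the claim on the subspace.

Finally, the dual objective equals $f(x)-x^Ts$. By (5), this is $f(e)-n-\frac12(s-e)^T(x+e)$. Identity (5) for problem (12) gives $\widehat f(s)=\frac12(s-e)^T(x+e)$. □

Thus (P) and (12) have the same Newton systems and the same KKT pairs, up to the exchange. Running Figure 2 on (12) produces feasible points of (D), and it does not require forming $\widehat A$ or $\widehat Q$.

Let $k_P$ be the least $k\ge1$ such that some KKT point has a $k$-sparse $x^*$. Define $k_D$ in the same way for $s^*$. By complementarity, $k_D\le k$ whenever some optimal solution has at most $k$ active sign constraints and $k\ge1$. The numbers $k_P$ and $k_D$ need not be known in advance.

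**Theorem 2**
Under Assumptions 1 and 2, there is a deterministic algorithm that is given neither $k_P$ nor $k_D$ and has the following property. After

$$O\left(\min\left\{\sqrt n,\ n^{1/3}k_P^{2/3}\log^2n\right\}\log\frac n\varepsilon\right)$$

Newton systems, its best feasible point of (P) is $\varepsilon$-optimal. The same holds for (D), with $k_D$ in place of $k_P$.

*Proof*
Run three processes in turn, one Newton system at a time. The first applies Figure 2 to (P) with $\theta=\frac12$ and $k=1,2,4,\dots$, capped at $n$. The second does the same for (12). The third is the short-step method of [2]. From the center $x=s=e$, that method reaches a feasible primal-dual point with $x^Ts\le\varepsilon$ after $O(\sqrt n\log\frac n\varepsilon)$ Newton systems.

By Theorem 1, the first process succeeds at the first $k\ge k_P$, and this $k$ is less than $2k_P$. The bounds (1) for the runs up to that one sum to a constant multiple of the last. Lemma 7 gives the same conclusion for the second process. □

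Theorem 2 does not say when the accuracy has been reached, since that requires a feasible point on the other side. The next lemma supplies one.

We use the standard guarantee of the ellipsoid method [15]. Suppose that a convex set in $\mathbb R^m$ contains a ball of radius $a$ lying inside a known ball of radius $a'\ge2a$. Then a point of the set is found in $O(m^2\log(a'/a))$ steps, each consisting of one separation and $O(m^2)$ operations.

**Lemma 8**
Let $q\ge\|Q\|$, $\delta=\varepsilon/(4n)$ and $\eta=\delta^2/(8(1+q))$. Suppose that an output $x$ of Figure 2 satisfies $f(x)\le f^*+\eta$. Then $O\left(n+nm^3\log\frac n\varepsilon\right)$ further operations give a strictly feasible primal-dual point with gap at most $\varepsilon$.

*Proof*
Let $(x^*,y^*,s^*)$ be a KKT point. We have

$$f(x)-f^*=x^Ts^*+\tfrac12(x-x^*)^TQ(x-x^*).$$

Hence $x^Ts^*\le\eta$ and $\|Q(x-x^*)\|\le\sqrt{2q\eta}\le\delta/2$. Since $f(x)\le f(e)$, (2) gives $e^Tx\le n$. The inequality $(x^*-e)^T(s^*-e)\ge0$ gives $e^Ts^*\le n$.

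Put $\tilde x=(1-\delta)x+\delta e$ and $\mathcal S=c+Q\tilde x+\operatorname{range}A^T$. A point of this $m$-dimensional affine space is known from the vector carried with $x$. The space also contains

$$\tilde s=(1-\delta)\bigl(s^*+Q(x-x^*)\bigr)+\delta e,$$

and $\frac\delta2e\le\tilde s\le s^*+\frac{3\delta}2e$.

Every $s\in\mathcal S$ with $\|s-\tilde s\|\le\delta/4$ therefore satisfies $0<s\le s^*+2\delta e$. Consequently,

$$\|s\|\le2n\qquad\text{and}\qquad\tilde x^Ts\le\eta+3n\delta\le\varepsilon.$$

So the set $\{s\in\mathcal S:\ s>0,\ \tilde x^Ts\le\varepsilon\}$ contains a ball of radius $\delta/4$ inside $\{s\in\mathcal S:\ \|s\|\le2n\}$.

If $m=0$, then $\mathcal S$ is a single point and we are done. Otherwise, orthonormalize the rows of $A$ in $O(nm^2)$ operations and apply the ellipsoid method in $\mathcal S$. Each separation costs $O(nm)$ operations. □

**Theorem 3**
Let Assumptions 1 and 2 hold. Without knowledge of $k_P$ or $k_D$, a strictly feasible $(x,y,s)$ with $x^Ts\le\varepsilon$ can be computed within either of the following bounds.

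(a) Given $q\ge\|Q\|$, it suffices to solve

$$O\left(n^{1/3}k_P^{2/3}\log^2n\,\log\frac{n(1+q)}\varepsilon\right)$$

Newton systems and to spend $O\left(nm^3\log n\log\frac n\varepsilon\right)$ operations on the ellipsoid method.

(b) Given $\gamma>0$ such that $p^TQp\ge\gamma\|p\|^2$ for all $p\in\ker A$, it suffices to solve

$$O\left(n^{1/3}k_D^{2/3}\log^2n\,\log\frac{n(1+1/\gamma)}\varepsilon\right)$$

Newton systems, for any $m$.

*Proof*
For (a), run Figure 2 with accuracy $\eta$, $\theta=\frac12$ and $k=1,2,4,\dots$, capped at $n$. After each run, apply the procedure of Lemma 8 for its allotted number of steps. Stop if it produces a strictly feasible point with gap at most $\varepsilon$, which can be checked directly. This happens at the latest for the first $k\ge k_P$. There are $O(\log n)$ runs, and their bounds add as in Theorem 2.

For (b), apply (a) to problem (12). It has no equations, and $\|\widehat Q\|\le1/\gamma$. □

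Table 1 compares the bounds.

| Method | Output | Newton systems |
|---|---|---|
| Large-update kernel method, as stated in [5] | primal-dual | $O\left(\sqrt n\log n\log\frac n\varepsilon\right)$ |
| Short steps [2], wide neighborhood [6] | primal-dual | $O\left(\sqrt n\log\frac n\varepsilon\right)$ |
| Theorem 2 | primal ($k=k_P$) or dual ($k=k_D$) | $O\left(\min\{\sqrt n,\,n^{1/3}k^{2/3}\log^2n\}\log\frac n\varepsilon\right)$ |
| Theorem 3(a), with an extra search in dimension $m$ | primal-dual | $O\left(n^{1/3}k_P^{2/3}\log^2n\log\frac{n(1+q)}\varepsilon\right)$ |
| Theorem 3(b), strictly convex case | primal-dual | $O\left(n^{1/3}k_D^{2/3}\log^2n\log\frac{n(1+1/\gamma)}\varepsilon\right)$ |

Table 1. NUMBER OF NEWTON SYSTEMS FROM THE CENTER $x=s=e$.

### 3.2. Concluding remarks and future research

One sparse optimal solution is enough to reach an $\varepsilon$-optimal point of a *CQP* with polynomially fewer Newton systems than the classical bound. The saving is polynomial when $k\le n^{\beta}$ for a fixed $\beta<\frac14$. For $k\ge n^{1/4}$, Theorem 2 gives only the bound of [2]. We have not optimized the constants or tested the method numerically.

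The one-sided conclusion of Theorem 1 has a natural reason. In any solvable linear program, appending the column $b$ with cost $f^*$ creates a $1$-sparse optimal solution and leaves the dual feasible set unchanged. Primal sparsity alone therefore says nothing about the dual problem.

Two questions remain open. The first is whether $k^{2/3}$ can be replaced by $k^{1/3}$, which would extend the improvement to nearly $k=\sqrt n$. The second is whether a similar bound holds when $k$ is the number of errors in an arbitrary guess of the active set. Our results cover the two extreme guesses, that all constraints are active and that none is.
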